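# Learning Graphs Exactly by Minimizing Smoothness over a Fixed Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothness of graph signals is a linear function of the edge weights, and it has been proposed that graphs be learned by minimizing this function over a simplex. The exact solution of that program has a single edge. This paper asks whether some other polytope, chosen before the data are seen, has the generating graph as its smoothest member. We show that one does, and that it needs few more constraints than the simplex. For any connected unweighted graph of bounded degree on $n$ nodes, a randomized linear program with $O(n^2\log^4 n)$ constraints returns an exact multiple of the adjacency matrix from $O(\log n)$ signals. No rounding, spectral gap or incoherence condition is needed. A deterministic program with $O(n^3\log^3 n)$ constraints handles all such graphs at once. The noise tolerance is optimal up to an absolute constant, including its dependence on the degree, and a single signal can suffice for Cartesian products. Finally, the Laplacian structure is shown to be essential: for bounded-degree precision matrices with entries of both signs, any such program needs $2^{n^{\Omega(1)}}$ constraints.

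## I. Introduction

Graph signal processing studies data indexed by the nodes of a graph. In many applications this graph is unknown, and it is inferred from the premise that the observed signals vary little across its edges. The variation is measured by the Dirichlet energy, which is linear in the edge weights. Graph learning methods usually add a nonlinear term to this energy, such as the log-determinant of the Gaussian likelihood.

Lodhi and Bajwa [1] proposed to remove all nonlinear terms. They minimize the Dirichlet energy over Laplacians of a fixed trace, and they build their methods for product graphs on this linear program. The formulation is attractive because the data enter only through the cost vector. However, as explained in Sec. II, its exact solution is not the generating graph.

This leaves a question that does not appear to have been asked. *Is there a fixed polytope whose smoothest member is the generating graph, and how many constraints does it need?* The objective of this work is to answer this question for unweighted graphs.

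### A. Prior work

Related work falls into three groups. The first group learns Laplacians from smooth signals with a Frobenius penalty [2], a logarithmic barrier on the degrees [3], or the log-determinant [4]. Statistical guarantees for penalized likelihood are known under bounds on the Laplacian eigenvalues, both for arbitrary graphs [5] and for product graphs [6]. None of these methods is a linear program. Recovery from noisy effective resistances is treated in [7] by least squares and semidefinite programming.

The second group concerns Gaussian graphical models. CLIME [8] is a linear program, but its constraints depend on the data and its guarantees require a well-conditioned model. Kelner, Koehler, Meka and Moitra [9] removed conditioning assumptions for attractive models. For unweighted graphs of maximum degree $\Delta$, their bounds are $O(\Delta^3\log\Delta\,\log n)$ samples for a greedy algorithm and $O(\Delta^2\log n)$ samples for a search that takes time $O(n^{\Delta+1})$.

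The third group concerns small descriptions of convex sets and is closest to our work. Trees can be learned over the spanning tree polytope, which has a description of size $O(n^3)$ [10]. Sagnol and Harman [11] represent the determinant criterion by second-order cones, and Ben-Tal and Nemirovski [12] approximate such cones by polyhedra. Together, these two results give a linear program of roughly cubic size that approximates the maximum likelihood Laplacian. That estimate varies continuously with the data, so it does not recover the graph exactly.

We borrow several ideas. The use of the curvature of the log-determinant to absorb a concave penalty comes from Loh and Wainwright [13], and the degree barrier comes from [3]. Random projections of resistances appear in [14]. The last step of our construction combines the transformations of Charnes–Cooper and Balas [15]. Our exponential lower bound is a reduction from the theorem of Kothari, Meka and Raghavendra [16], using the expander replacement of [17].

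### B. Our contributions

Our first contribution is a polytope over which smoothness minimization recovers graphs exactly (Theorem 1). To our knowledge, no polytope of polynomial size with this property was known. For bounded degrees, the randomized version has nearly quadratic size. We then restrict the polytope to Cartesian products and obtain a reduction in sample size of the kind anticipated in [1] (Theorem 2). Afterwards, we show that the noise tolerance is optimal, and that the sample size is optimal when edges have resistance $O(1/\Delta)$ (Theorem 3). Finally, we prove that no small polytope exists for general sparse precision matrices (Theorem 4).

### C. Notation and organization

The letter $e$ denotes an unordered pair $\{i,j\}\subset[n]$, and $b_e$ is the difference of the $i$-th and $j$-th standard basis vectors. A vector $w\geq0$ indexed by pairs has Laplacian $L(w)=\sum_e w_eb_eb_e^T$, adjacency matrix $W(w)$ and degrees $d_i(w)$. We write $N=n-1$, $x_+=\max\{x,0\}$, and $\dagger$ for the pseudoinverse. All constants, including those in $O(\cdot)$, are absolute unless we say that the degree is bounded.

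The *size* of a polyhedron is the least number of inequalities in a linear system that projects onto it. Equations and auxiliary variables are allowed.

Sec. II formulates the problem. Sec. III constructs the polytope, Sec. IV treats Cartesian products, and Sec. V gives lower bounds. Sec. VI concludes the paper, and the proofs are in the appendices.

## II. Probabilistic problem formulation

Let $G=\{[n],E\}$ be a connected unweighted graph with $n\geq3$. Let $w^*$ be the indicator vector of $E$, with Laplacian $L^*$ and degrees $d_i^*$. As in [1], we observe independent signals $x_1,\dots,x_{M_0}\sim\mathcal N(0,L^{*\dagger})$. Define

$$z_e=\frac1{M_0}\sum_{m=1}^{M_0}(b_e^Tx_m)^2,\qquad R_e=\mathbb E z_e=b_e^TL^{*\dagger}b_e ,$$

so that $R_e$ is the effective resistance of the pair $e$. For a polytope $\mathcal P$ of nonnegative weight vectors, consider the linear program

$$\min_{w\in\mathcal P}\ \frac1{M_0}\sum_{m=1}^{M_0}x_m^TL(w)x_m=\min_{w\in\mathcal P}\ \langle z,w\rangle. \tag{1}$$

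We say that (1) *returns* $G$ if it has a unique minimizer and this minimizer is a positive multiple of $w^*$.

The program of [1] takes $\mathcal P=\{w\geq0:\operatorname{trace}L(w)=n\}$. This is a simplex, and almost surely the minimizer puts all its weight on the pair with the smallest $z_e$. The error bound in [1, Sec. V-D] therefore cannot hold for the exact minimizer. Adding constraints does not help. After trace normalization, a cycle is the average of its $n$ spanning paths, so a subset of the simplex that contains these paths never returns the cycle.

We work with the following classes. For an integer $2\le\Delta\le n-1$ and $1/\Delta\le\rho\le1$, let $\mathcal G(n,\Delta,\rho)$ consist of the connected graphs with maximum degree at most $\Delta$ and $R_e\le\rho$ for every **edge** $e$. Nonadjacent pairs are not restricted. An edge always has resistance at most one, so $\mathcal G(n,\Delta,1)$ contains all connected graphs of maximum degree at most $\Delta$. Put

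$$\epsilon=\frac{10^{-8}}{\rho\Delta^2}.$$

We say that $\mathcal P$ *learns* $G$ if (1) returns $G$ for every cost vector $z$ that satisfies

$$|z_e-R_e|\le\epsilon R_e\quad\text{for all pairs }e. \tag{2}$$

## III. Exact graph learning as a linear program

Our starting point is an identity for a connected Laplacian, with all matrices restricted to $\mathbf 1^\perp$:

$$\int_0^\lambda\operatorname{trace}(L+tI)^{-1}\,dt=-\log\det L+\log\det(L+\lambda I).$$

The left side is built from energies of electrical flows, which linear constraints can approximate. The first term on the right is the likelihood term. For $\lambda\gg\Delta$, the second term is close to a function of the degrees minus $\lambda^{-2}\sum_ew_e^2$. Stopping the integral at a finite $\lambda$ thus supplies a concave penalty that drives the weights to $0$ or $1$, while the whole expression remains convex.

### A. Construction of the polytope

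Set $\lambda=100\Delta$ and

$$\mathcal B=\{w:\ 0\le w_e\le1\text{ for all }e,\quad 1/\rho\le d_i(w)\le\Delta\text{ for all }i\}.$$

Let $t_j=\lambda(1+\epsilon)^{-j}$ for $0\le j\le J$, where $J$ is the first index with $t_J\le\epsilon n^{-4}$. Then $J=O(\epsilon^{-1}\log n)$. Put $t_{J+1}=0$ and $a_j=t_j-t_{j+1}$. Given an $s\times n$ matrix $S$ with $\|S\|_F^2=n$, define the convex functions

$$F(w)=\sum_{j=0}^Ja_j\operatorname{trace}\big(S(L(w)+t_jI)^{-1}S^T\big),$$

$$h(w)=F(w)-\sum_{i=1}^n\log(\lambda+d_i(w))+\frac1{2\lambda^2}\sum_ew_e. \tag{3}$$

We next make $h$ polyhedral. By [12], for $0<\eta\le1$ there is a polyhedral cone $K_\eta\subset\mathbb R^3$ of size $O(\log(2/\eta))$ such that

$$\{\sqrt{p^2+q^2}\le r\}\subseteq K_\eta\subseteq\{\sqrt{p^2+q^2}\le(1+\eta)r\}.$$

Take $\delta=n^{-C_1}$ and $\eta=\delta^3$, where $C_1$ is a large constant. Fix a row $g$ of $S$, a value $t=t_j$, and weights $v>0$. Let $\alpha$ range over pairs and nodes. For a pair put $c_\alpha=v_\alpha$. For a node put $c_\alpha=t$, and let $b_\alpha$ be its standard basis vector. Define

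$$\tilde f_{g,t}(v)=\min_{\varphi,\ u\geq0}\Big\{\sum_\alpha u_\alpha:\ \sum_\alpha\varphi_\alpha b_\alpha=g,\ \ (2\varphi_\alpha,\,c_\alpha-u_\alpha,\,c_\alpha+u_\alpha)\in K_\eta\ \ \forall\alpha\Big\}. \tag{4}$$

We obtain $\tilde h$ from (3) by two substitutions. We replace $F(w)$ by $\sum_{j}\sum_ga_j\tilde f_{g,t_j}(w+2\delta\mathbf 1)$. We also replace $\log(\lambda+\cdot)$ by its piecewise linear interpolant at the multiples of $1/20$ in $[0,\Delta]$. Appendix A shows that $|\tilde h|\le H:=C_2n\log n$ on $\mathcal B$, for a constant $C_2$.

Finally, we move the penalty into the scale of the weights, so that the objective contains only the smoothness term. Let $\nu_0=(1+12\epsilon)N$. Let $\chi$ be the piecewise linear function with breakpoints $\chi(l\epsilon\nu_0)=(1+\epsilon)^{-l}$, $l\in\mathbb Z$. Our polytope is

$$\mathcal P_S=\operatorname{conv}\Big\{\frac{w}{\chi(\xi)}:\ w\in\mathcal B,\ \ \tilde h(w)\le\xi\le H\Big\}. \tag{5}$$

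It depends only on $n,\Delta,\rho$ and $S$.

### B. Size and sample complexities

The following theorem is proved in Appendix A.

**Theorem 1.** *There is a constant $C$ for which the following hold.*

*(a) For $S=I$, the polytope $\mathcal P_S$ has size $O(\epsilon^{-2}n^3\log^3n)$ and learns every graph in $\mathcal G(n,\Delta,\rho)$.*

*(b) Let $S$ have $s=\lceil C\epsilon^{-2}\log n\rceil$ rows and independent uniform entries $\pm1/\sqrt s$. Then $\mathcal P_S$ has size $O(\epsilon^{-4}n^2\log^4n)$. It learns any fixed graph in $\mathcal G(n,\Delta,\rho)$ with probability at least $1-1/n$.*

*(c) If $M_0\geq24\epsilon^{-2}\log n$, then (2) holds with probability at least $1-1/n$.*

*In particular, (1) returns $G$ with high probability from $O(\rho^2\Delta^4\log n)$ signals.*

*Remark 1.* With $\Delta=n-1$ and $\rho=1$, part (a) gives one linear program of polynomial size that learns every connected graph on $n$ nodes.

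*Remark 2.* The errors in (2) may be adversarial. Multiplying $z$ by a positive constant does not change the minimizer, so the signal power need not be known.

*Remark 3.* The sample bound is of smaller order than that of the greedy algorithm in [9] when $\rho\le\Delta^{-1/2}$, and of larger order when $\rho=1$. The results of [9] also allow real weights, which Theorem 1 does not.

## IV. Cartesian product graphs

Theorem 1 applies to connected Kronecker, Cartesian and strong products without using their structure. The Cartesian structure can also be imposed within (1), because it is a linear condition.

Let $G$ be the Cartesian product of connected graphs $G_1,\dots,G_{K_0}$ with $n_k$ nodes each, so that $n=\prod_kn_k$. Let $\mathcal C$ be the subspace of weight vectors whose adjacency matrix is a Kronecker sum $\oplus_kW_k$ with these dimensions. Let $R^{(k)}_{\max}$ be the largest effective resistance between two nodes of $G_k$, and put

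$$\omega=\min_k\ \max\Big\{1,\ \frac{n}{n_k\,\Delta R^{(k)}_{\max}}\Big\}.$$

The next theorem, proved in Appendix B, shows that each signal counts as at least $\omega$ observations.

**Theorem 2.** *Suppose that $G\in\mathcal G(n,\Delta,\rho)$ and that $\mathcal P$ learns $G$. If $M_0\geq24\epsilon^{-2}\omega^{-1}\log n$, then the program (1) over $\mathcal P\cap\mathcal C$ returns $G$ with probability at least $1-1/n$.*

*Remark 4.* For bounded degrees and expander factors, $\omega$ is of order $\min_kn/n_k$, which is the gain suggested in [1]. For three arbitrary factors with $\bar n$ nodes each, $R^{(k)}_{\max}<\bar n$ gives $\omega\geq\bar n/\Delta$. One signal then suffices if $\Delta$ is bounded and $\bar n$ is large.

## V. Lower bounds

### A. Noise tolerance and sample complexity

The following bounds apply to all estimators. They are proved in Appendix C.

**Theorem 3.** *(a) Let $8/\Delta\le\rho\le1$, and let $n\geq2\Delta$ be a multiple of $\Delta$. There are two distinct graphs in $\mathcal G(n,\Delta,\rho)$ whose resistances satisfy $|R'_e-R_e|\le\frac8{\rho\Delta^2}R_e$ for all pairs $e$.*

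*(b) Fix $\Delta\geq3$, let $\rho=\min\{1,40/\Delta\}$, and let $n$ be even and sufficiently large. An estimator that recovers each graph in $\mathcal G(n,\Delta,\rho)$ with probability at least $1/2$ needs $M_0\geq c\Delta^2\log n$ signals, where $c>0$ is absolute.*

By part (a), no method tolerates more error in (2) than our linear program, apart from a constant factor. Part (b) matches the sample size in Theorem 1 for that value of $\rho$.

### B. Precision matrices with both signs

The program (1) makes sense for any Gaussian graphical model. If the precision matrix is $\Theta$, the expected energy of a candidate matrix $X$ is $\operatorname{trace}(\Theta^{-1}X)$.

Let $\mathcal S_n$ be the set of positive definite $n\times n$ integer matrices with diagonal entries at most $51$, off-diagonal entries in $\{0,\pm1\}$, and at most $51$ nonzero off-diagonal entries per row. Call a polyhedron of symmetric matrices *consistent* if, for every $\Theta\in\mathcal S_n$, some positive multiple of $\Theta$ minimizes $\operatorname{trace}(\Theta^{-1}X)$ over it.

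Consistent polytopes exist. By the inequality of arithmetic and geometric means, $\operatorname{conv}\{\Theta/(\det\Theta)^{1/n}:\Theta\in\mathcal S_n\}$ is one. The following theorem, proved in Appendix D, shows that they cannot be small.

**Theorem 4.** *There is $c>0$ such that no sequence of polyhedra $\mathcal P_n$ of size at most $2^{n^c}$ is consistent for all large $n$.*

Thus sparsity alone does not give an analogue of Theorem 1(a), even with infinitely many signals.

## VI. Conclusion

We have shown that connected unweighted graphs can be learned exactly by minimizing smoothness over a polytope that does not depend on the data. For bounded degrees, the number of constraints exceeds that of the simplex in [1] by only a polylogarithmic factor. The constants are large, and we make no claim of practical efficiency. We leave open whether the support of a graph with arbitrary real weights can be recovered in this way from $O(\log n)$ signals, and whether nearly quadratic size can be achieved deterministically.

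## Appendix A: Proof of Theorem 1

We use three standard facts about a connected unweighted graph [18]:

$$\sum_{e\in E}R_e=N,\qquad \frac1{d_i^*}\le R_{\{i,j\}}\le N,\qquad \operatorname{trace}L^{*\dagger}=\frac1n\sum_eR_e\le n^2. \tag{6}$$

The second gives $d_i^*\geq1/\rho$, so $w^*\in\mathcal B$. The third shows that the nonzero eigenvalues of $L^*$ are at least $n^{-2}$.

Call $S$ *good* for $G$ if, for all pairs $e$ and all $t\in[t_Jn^{-2},\lambda n^2]$, the vector $v_e(t)=(L^*+tI)^{-1}b_e$ satisfies

$$(1-\epsilon)\|v_e(t)\|^2\le\|Sv_e(t)\|^2\le(1+\epsilon)\|v_e(t)\|^2. \tag{7}$$

Steps 1–5 show that $\mathcal P_S$ learns $G$ whenever the matrix $S$ in (a) or (b) is good. Write $h=U+\phi$, where

$$T(w)=-\log\det(\lambda I+L(w)),\qquad U=F+T,$$

$$\phi(w)=-T(w)-\sum_i\log(\lambda+d_i(w))+\frac1{2\lambda^2}\sum_ew_e .$$

Throughout, $w\in\mathcal B$ and $\ell=\|w-w^*\|_1$.

**Step 1: The gradient of $U$ along the true ray.** For $y\in[n^{-2},n^2]$, put $r_e(y)=-y\,\partial_eU(yw^*)$. We claim that

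$$(1-3\epsilon)R_e\le r_e(y)\le(1+\epsilon)R_e. \tag{8}$$

Differentiation gives

$$-\partial_eU(yw^*)=\sum_ja_j\|S(yL^*+t_jI)^{-1}b_e\|^2+b_e^T(yL^*+\lambda I)^{-1}b_e .$$

By (7) at $t=t_j/y$, the sum is within a factor $1\pm\epsilon$ of its value for $S=I$. A nonzero eigenvalue $\mu$ of $yL^*$ is at least $n^{-4}\geq t_J/\epsilon$. Hence $\mu+t\le\mu+t_j\le(1+\epsilon)(\mu+t)$ for all $t\in[t_{j+1},t_j]$ and $0\le j\le J$. It follows that $\sum_ja_j(\mu+t_j)^{-2}$ lies between $(1+\epsilon)^{-2}$ and $1$ times

$$\int_0^\lambda\frac{dt}{(\mu+t)^2}=\frac1\mu-\frac1{\mu+\lambda}.$$

Expanding $b_e\perp\mathbf 1$ in eigenvectors proves (8).

**Step 2: A margin at the true graph.** For $y>0$, define

$$D(w,y)=T(w)-T(yw^*)-\langle\nabla T(yw^*),\,w-yw^*\rangle .$$

We claim that

$$\phi(w)-\phi(w^*)+D(w,y)\geq0.3\,\ell/\lambda^2. \tag{9}$$

Let $\Lambda=\operatorname{diag}(\lambda+d_i(w))$ and $W=W(w)$, and expand

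$$(\lambda I+L(w))^{-1}=\sum_{q\geq0}(\Lambda^{-1}W)^q\Lambda^{-1}.$$

For $q\geq2$, the entries of the $q$-th term lie in $[0,\Delta^{q-1}/\lambda^{q+1}]$. These terms add at most $\lambda^{-2}/99$ to any entry. The term $q=0$ cancels the derivative of the degree barrier in $\partial_e\phi$. The term $q=1$ contributes $-2w_e/(\Lambda_{ii}\Lambda_{jj})$, and $0.98\le\lambda^2/(\Lambda_{ii}\Lambda_{jj})\le1$. Therefore

$$\big|\lambda^2\partial_e\phi(w)-(\tfrac12-2w_e)\big|\le0.07\quad\text{on }\mathcal B .$$

Integrating along the segment from $w^*$ to $w$ gives

$$\lambda^2\big(\phi(w)-\phi(w^*)\big)\geq\sum_{e\in E}(1-w_e)(\tfrac12+w_e)+\sum_{e\notin E}(\tfrac12w_e-w_e^2)-0.07\ell. \tag{10}$$

Next put $A=L(w)-yL^*$ and $Z_\theta=\lambda I+yL^*+\theta A$ for $\theta\in[0,1]$. A Laplacian is at most twice its degree matrix in the semidefinite order. Hence $Z_\theta\preceq\operatorname{diag}(\gamma_i)$, where $\gamma_i=\lambda+2\max\{\Delta,yd_i^*\}$. By Taylor's formula,

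$$D(w,y)=\int_0^1(1-\theta)\operatorname{trace}(Z_\theta^{-1}AZ_\theta^{-1}A)\,d\theta\geq\frac12\sum_{i,j}\frac{A_{ij}^2}{\gamma_i\gamma_j}.$$

Call a node $i$ heavy if $yd_i^*>2\Delta$. A pair $e\notin E$ with no heavy endpoint contributes at least $w_e^2/(104\Delta)^2$ to the right side. For a heavy node,

$$\frac{|A_{ii}|}{\gamma_i}\geq\frac{yd_i^*-\Delta}{100\Delta+2yd_i^*}\geq\frac1{104}.$$

Since $\Delta\geq2$, its diagonal term contributes at least $\Delta/(104\Delta)^2\geq\sum_{e\ni i}w_e^2/(104\Delta)^2$. Thus $\lambda^2D(w,y)\geq0.9\sum_{e\notin E}w_e^2$. Adding this to (10) and using $w_e^2\le w_e$ proves (9).

**Step 3: The margin survives noise and rescaling.** Let $z$ satisfy (2), and set $y=\langle z,w\rangle/\langle z,w^*\rangle$. We claim that every $\nu\in[(1+12\epsilon)N,(1+14\epsilon)N]$ satisfies

$$h(w)-h(w^*)+\nu\log y\geq0.29\,\ell/\lambda^2. \tag{11}$$

By (6), $\frac12\sum_id_i(w)/d_i^*\le\langle R,w\rangle\le Nn^2/2$. Consequently

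$$n^{-2}\le\frac1{3\Delta}\le\frac1{3n}\sum_i\frac{d_i(w)}{d_i^*}\le y\le n^2, \tag{12}$$

and Step 1 applies between $1$ and $y$. Integrating (8) along the ray and using (6), we get $U(yw^*)-U(w^*)=-N'\log y$ for some $N'\in[(1-3\epsilon)N,(1+\epsilon)N]$. Convexity of $F$ then gives

$$U(w)-U(w^*)\geq-N'\log y-\frac1y\langle r(y),\,w-yw^*\rangle+D(w,y). \tag{13}$$

We have $\langle z,w-yw^*\rangle=0$ by the choice of $y$, and $|r_e(y)-z_e|\le5\epsilon z_e$ by (2) and (8). Hence

$$\frac1y|\langle r(y),w-yw^*\rangle|\le\frac{5\epsilon}y\sum_ez_e|w_e-yw_e^*|=10\epsilon\sum_{e\in E}z_e\Big(1-\frac{w_e}y\Big)_+ .$$

Since $(1-w_e/y)_+\le(1-w_e)+(\log y)_+$, the last expression is at most $11\epsilon\big(\rho\ell+N(\log y)_+\big)$. By (9) and (13), the left side of (11) is therefore at least

$$0.3\,\ell/\lambda^2-11\epsilon\rho\ell+(\nu-N')\log y-11\epsilon N(\log y)_+. \tag{14}$$

If $y\geq1$, the last two terms have a nonnegative sum, because $\nu-N'\geq11\epsilon N$.

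If $y<1$, their sum is at least $-17\epsilon N\log(1/y)$. We show that $N\log(1/y)\le5\rho\ell$ in this case. First,

$$(1-y)\langle z,w^*\rangle=\langle z,w^*-w\rangle\le(1+\epsilon)\rho\ell,$$

so $N(1-y)\le1.1\rho\ell$. For $y\geq1/2$, the bound follows from $\log(1/y)\le2(1-y)$. For $y<1/2$, we have $N\le2.2\rho\ell$. By (12), Jensen's inequality and $d_i(w)\geq1/\rho$,

$$\log\frac1y\le\log3+\frac1n\sum_i\log\frac{d_i^*}{d_i(w)}\le\log3+\frac\rho n\sum_i|d_i^*-d_i(w)|\le\log3+\frac{2\rho\ell}n .$$

Thus $N\log(1/y)\le(2.2\log3+2)\rho\ell\le5\rho\ell$.

In both cases, (14) is at least $(0.3/\lambda^2-96\epsilon\rho)\ell$. Since $\epsilon\rho=10^{-4}/\lambda^2$, this proves (11).

**Step 4: The polyhedral approximation preserves the margin.** We claim that

$$\big|(\tilde h-h)(w)-(\tilde h-h)(w^*)\big|\le0.2\,\ell/\lambda^2. \tag{15}$$

The quantities $s$, $\lambda$ and $1/t_J$ are all $n^{O(1)}$. The exponents written as $O(1)$ in this step do not depend on $C_1$.

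Fix $g$ and $t=t_j$, and let $f(v)=g^T(L(v)+tI)^{-1}g$. On the nonnegative orthant, $f\le n/t$, and the second partial derivatives of $f$ are at most $8n/t^3$ in absolute value. For $v>0$, weighted least squares gives

$$f(v)=\min\Big\{\sum_\alpha\varphi_\alpha^2/c_\alpha:\ \sum_\alpha\varphi_\alpha b_\alpha=g\Big\}.$$

The choice $u_\alpha=\varphi_\alpha^2/c_\alpha$ is feasible in (4), so $0\le\tilde f_{g,t}\le f$. Conversely, an optimal solution of (4) has $u_\alpha\le n/t$, and the outer bound on $K_\eta$ gives

$$\varphi_\alpha^2/c_\alpha\le u_\alpha+\eta(c_\alpha+u_\alpha)^2/c_\alpha .$$

Hence $0\le f(v)-\tilde f_{g,t}(v)\le n^{O(1)}\eta/\delta$ whenever all $v_e\in[\delta,2]$.

Let $\zeta$ be a subgradient of the convex function $\tilde f_{g,t}$ at $w+2\delta\mathbf 1$. Its coordinate $\zeta_e$ lies between the backward and forward difference quotients with step $\delta$ in that coordinate. Comparing these quotients with those of $f$ yields

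$$|\zeta_e-\partial_ef(w)|\le n^{O(1)}(\delta+\eta/\delta^2)=n^{O(1)}\delta .$$

Sum over $g$ and $j$ with weights $a_j$, noting that $\sum_ja_j=\lambda$. For large $C_1$, the total error in each coordinate is at most $0.1/\lambda^2$.

Interpolation changes the slope of each logarithm by at most $1/(20\lambda^2)$, and each pair affects two degrees. Integrating both errors along the segment from $w^*$ to $w$ proves (15).

Finally, the flow part of $\tilde h$ lies between $0$ and $n\sum_ja_j/t_j\le n(\epsilon J+1)$. The remaining terms are $O(n\log n)$ in absolute value. So $|\tilde h|\le H$ on $\mathcal B$, as asserted in Sec. III.

**Step 5: The minimizer is the true graph.** Put $\xi^*=\tilde h(w^*)$, and let $(w,\xi)$ be any pair allowed in (5). On every linear piece of $\chi$ we have $\nu_0\le-\chi/\chi'\le(1+\epsilon)\nu_0$. Thus

$$\log\chi(\xi^*)-\log\chi(\xi)=(\xi-\xi^*)/\nu$$

for some $\nu$ in the range of Step 3. By (11) and (15),

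$$\nu\log\frac{\langle z,w\rangle/\chi(\xi)}{\langle z,w^*\rangle/\chi(\xi^*)}=\nu\log y+\xi-\xi^*\geq\big(\xi-\tilde h(w)\big)+0.09\,\ell/\lambda^2 .$$

The right side is positive unless $(w,\xi)=(w^*,\xi^*)$. So $w^*/\chi(\xi^*)$ is the unique minimizer over the generating set in (5), and hence over its convex hull.

**Step 6: Size.** The epigraph of $\tilde h$ over $\mathcal B$ is described by $s(J+1)$ systems of the form (4) and $O(n^2)$ further inequalities. Its size is $O(sJn^2\log n)$.

The interval $[-H,H]$ meets $O(\epsilon^{-1}\log n)$ linear pieces of $\chi$. On the $l$-th piece, write $\chi(\xi)=\alpha_l-\beta_l\xi$. Let $Q_l$ be the polytope of pairs $(w,\xi)$ in (5) with $\xi$ in this piece, and discard it if it is empty. The cone

$$\widehat Q_l=\{\sigma(w,\xi,1):\ \sigma\geq0,\ (w,\xi)\in Q_l\}$$

is described by homogenizing the system for $Q_l$ and adding $\sigma\geq0$. We have

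$$\mathcal P_S=\Big\{\sum_lw^l:\ (w^l,\xi^l,\sigma_l)\in\widehat Q_l,\ \ \sum_l(\alpha_l\sigma_l-\beta_l\xi^l)=1\Big\}.$$

Indeed, the right side is convex and contains the generators in (5). Each of its points is also a convex combination of generators, with coefficients $\alpha_l\sigma_l-\beta_l\xi^l$. The size of $\mathcal P_S$ is therefore $O(s\epsilon^{-2}n^2\log^3n)$, which gives both stated bounds.

**Step 7: Probabilities.** The identity matrix is good for every graph, which proves (a).

For (b), a random sign matrix preserves the squared norm of a fixed vector within a factor $1\pm\epsilon/2$, except with probability $2e^{-cs\epsilon^2}$ [19]. Apply this to all $v_e(t)$, with $t$ in a geometric grid of ratio $1+\sigma$ that covers the interval in (7), where $\sigma=\epsilon/(20n)$. There are $n^{O(1)}$ such vectors, so for large $C$ the total failure probability is at most $1/n$. If $t'\le t\le(1+\sigma)t'$, the spectral theorem gives $\|v_e(t')-v_e(t)\|\le\sigma\|v_e(t)\|$. Since $\|S\|\le\sqrt n$, (7) follows on the whole interval.

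For (c), we use the standard chi-square bound. For independent standard normal variables $g_i$ and weights $p_i\geq0$ with sum $P>0$,

$$\mathbb P\Big(\Big|\sum_ip_ig_i^2-P\Big|>\epsilon P\Big)\le2\exp\Big(-\frac{\epsilon^2P}{8\max_ip_i}\Big). \tag{16}$$

The variable $M_0z_e/R_e$ is chi-square with $M_0$ degrees of freedom. So (2) fails at a given pair with probability at most $2n^{-3}$, and a union bound completes the proof. ∎

## Appendix B: Proof of Theorem 2

A pair $e$ of nodes of $G_k$ has $n/n_k$ copies in the product. Let $\bar z_{k,e}$ and $\bar R_{k,e}$ be the sums of $z$ and $R$ over these copies.

For one signal, the differences across the copies form a Gaussian vector. Its covariance has eigenvalues $b_e^T(L_k+\mu I)^\dagger b_e$. Here $L_k$ is the Laplacian of $G_k$, and $\mu$ runs over the Laplacian eigenvalues of the product of the other factors. Each of these numbers is at most $R^{(k)}_{\max}$. Each is also at least $1/\Delta$, because $L_k+\mu I\preceq2\Delta I$.

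The ratio of their sum to their maximum is thus at least $\omega$. By (16) and a union bound, with probability at least $1-1/n$,

$$|\bar z_{k,e}-\bar R_{k,e}|\le\epsilon\bar R_{k,e}\quad\text{for all }k,e.$$

On this event, put $z'_{e'}=R_{e'}\bar z_{k,e}/\bar R_{k,e}$ for every copy $e'$ of $e$, and $z'_{e'}=R_{e'}$ for all other pairs. Then $z'$ satisfies (2), so its unique minimizer over $\mathcal P$ is a positive multiple of $w^*\in\mathcal C$. Since $\langle z',w\rangle=\langle z,w\rangle$ for all $w\in\mathcal C$, the theorem follows. ∎

## Appendix C: Proof of Theorem 3

(a) Let $q=\lceil3/\rho\rceil$, so that $3\le q\le4/\rho\le\Delta/2$. Arrange $n/\Delta$ cliques of order $\Delta$ in a line. Join each two consecutive cliques by $q$ edges, using no node twice. The maximum degree is $\Delta$.

An edge inside a clique has resistance at most $2/\Delta$. A joining edge is in parallel with $q-1$ edge-disjoint paths of length three, so its resistance is at most $3/(q+2)$. Every such graph therefore belongs to $\mathcal G(n,\Delta,\rho)$.

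Take two edges $\{i,j\}$ and $\{i',j'\}$ that join the same two cliques, with $i,i'$ in one clique. Replace them by $\{i,j'\}$ and $\{i',j\}$. The new graph has the same form. Let $u=(\mathbf e_i-\mathbf e_{i'})/\sqrt2$ and $v=(\mathbf e_j-\mathbf e_{j'})/\sqrt2$, where $\mathbf e_i$ is a standard basis vector. The two Laplacians agree on $\{u,v\}^\perp$, and on the span of $u,v$ they act as

$$\begin{pmatrix}\Delta+1&-1\\-1&\Delta+1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}\Delta+1&1\\1&\Delta+1\end{pmatrix}.$$

Hence

$$R_e-R_e'=\frac{4(b_e^Tu)(b_e^Tv)}{\Delta(\Delta+2)}.$$

This vanishes except at the four pairs involved in the switch, where its absolute value is at most $2/\Delta^2$. These pairs are separated by a cut with $q$ edges, so they have $R_e\geq1/q\geq\rho/4$. This proves (a).

(b) For fixed $\Delta$, there are $\exp((\tfrac12+o(1))\Delta n\log n)$ labelled $\Delta$-regular graphs [20]. By Friedman's theorem [21], in a $1-o(1)$ fraction of them all nontrivial adjacency eigenvalues have absolute value at most $2\sqrt{\Delta-1}+0.01\le0.95\Delta$. These graphs have $R_e\le40/\Delta$, so they belong to the class.

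Write the nontrivial eigenvalues of such a graph as $\Delta\mu_i$. On $\mathbf 1^\perp$, the Kullback–Leibler divergence of $\mathcal N(0,L^{*\dagger})$ from $\mathcal N(0,I/\Delta)$ is

$$\frac12\sum_i\Big(\frac1{1-\mu_i}-1+\log(1-\mu_i)\Big)=O\Big(\sum_i\mu_i^2\Big)=O(n/\Delta).$$

Under the uniform prior on these graphs, the mutual information between the graph and the signals is therefore $O(M_0n/\Delta)$. Fano's inequality gives $M_0\geq c\Delta^2\log n$. ∎

## Appendix D: Proof of Theorem 4

We use two published results.

- For every $\tau>0$ there is $c_\tau>0$ such that no family of linear relaxations of Max-Cut on $p$ nodes, of size less than $2^{p^{c_\tau}}$ for large $p$, has integrality gap less than $2-\tau$ [16, Corollary 1.3]. Here the feasible set does not depend on the instance.
- The maximum cut of a graph is at least $0.878$ times the value of its semidefinite relaxation [22].

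Let $p$ be large, let $n=p^9$, and let $\mathcal P$ be consistent. We construct a Max-Cut relaxation with gap below $1.97$ whose size exceeds that of $\mathcal P$ by $O(p^2)$. The theorem then follows from the first result.

**The relaxation.** Let $\Pi_r$ be the $r\times r$ tridiagonal matrix with diagonal $(2,\dots,2,1)$ and adjacent entries $-1$. Its inverse has entries $\min\{u,v\}$.

Put $m=p^3$, and identify the last $p^4$ coordinates of $[n]$ with $[p]\times[m]$. Define $\iota:[n]\to[p]$ by $\iota(i,f)=i$ on these coordinates and $\iota=1$ on the others. For a symmetric $p\times p$ matrix $q$ with unit diagonal, set $Z(q)_{uv}=\min\{u,v\}\,q_{\iota(u)\iota(v)}$, and define

$$\mathcal Q=\{q:\ |q_{ij}|\le1\text{ for all }i,j,\quad \operatorname{trace}(Z(q)X)\geq0\text{ for all }X\in\mathcal P\}.$$

By Farkas' lemma, the last condition can be written with one nonnegative multiplier per inequality of $\mathcal P$ and one further inequality. So $\mathcal Q$ has the required size.

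For $a\in\{\pm1\}^p$, the matrix $Z(aa^T)$ is the inverse of $D_a\Pi_nD_a\in\mathcal S_n$, where $D_a=\operatorname{diag}(a_{\iota(u)})$. By consistency, the minimum of $\operatorname{trace}(Z(aa^T)X)$ over $\mathcal P$ is a positive multiple of $n$. Thus $aa^T\in\mathcal Q$. For edge weights $\pi_{ij}\geq0$ with sum one, maximizing $\sum_{i<j}\pi_{ij}(1-q_{ij})/2$ over $\mathcal Q$ is therefore a relaxation of Max-Cut.

**A sparse certificate.** Suppose the maximum cut of $\pi$ is at most $0.51$. Round $m\pi$ to a multigraph with exactly $m$ edges, changing each multiplicity by at most one. The normalized weights change by at most $1/p$ in $\ell_1$-norm, so the multigraph has maximum cut at most $0.52m$. Let $A$ be its adjacency matrix and $d_i$ its degrees.

By semidefinite duality, the value of its semidefinite relaxation is

$$\tfrac14\Big(2m+\min\Big\{\sum_iy_i:\ A+\operatorname{diag}(y)\succeq0\Big\}\Big).$$

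By [22], this is at most $0.6m$. So there is $y$ with $A+\operatorname{diag}(y)\succeq0$ and $\sum_iy_i\le0.4m$, and necessarily $y\geq0$. Put $c_i=\lfloor1.1y_i+0.1d_i\rfloor+1$. For large $p$,

$$1\le c_i\le m,\qquad\sum_ic_i\le0.7m,\qquad c_i-y_i\geq(c_i+d_i)/11 .$$

Define a symmetric zero-one matrix $B$ on $[p]\times[m]$ as follows. It has a one between $(i,f)$ and $(j,f)$ when the $f$-th edge is $\{i,j\}$. It also has exactly $c_i$ ones on the diagonal of the block $\{i\}\times[m]$. Then $\|B\|\le2$.

By [21], there is a $50$-regular graph on $m$ nodes whose Laplacian $L_0$ has second smallest eigenvalue at least $25$. We claim that $Y=I_p\otimes L_0+B$ is positive definite.

Write $x=\bar x+\zeta$, where $\bar x$ equals $\alpha_i$ on the $i$-th block and $\zeta$ sums to zero on every block. Put $V=\sum_i(c_i+d_i)\alpha_i^2$. Then

$$\bar x^TB\bar x=\alpha^T(A+\operatorname{diag}(c))\alpha\geq V/11,\qquad\|B\bar x\|^2\le2V.$$

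Consequently

$$x^TYx\geq V/11-2\sqrt{2V}\,\|\zeta\|+23\|\zeta\|^2 .$$

This is positive for $x\neq0$, because $23/11>2$. The block diagonal matrix $\Theta$ with blocks $\Pi_{n-p^4}$ and $Y$ therefore belongs to $\mathcal S_n$.

**The gap.** A positive multiple of $\Theta$ lies in $\mathcal P$, so $\operatorname{trace}(Z(q)\Theta)\geq0$ for every $q\in\mathcal Q$. The first block contributes $n-p^4$ to this trace. In the second block, replacing $\min\{u,v\}$ by $n$ changes the contribution by at most

$$p^4\sum_{u,v}|Y_{uv}|\le102p^8\le n.$$

After this replacement, the copies of $L_0$ contribute zero. Dividing by $n$, we obtain

$$0\le2+2\sum_{i<j}A_{ij}q_{ij}+0.7m .$$

Hence $\sum_{i<j}A_{ij}(1-q_{ij})/2\le0.675m+0.5$, and the relaxed value of $\pi$ is at most $0.7$ for large $p$.

Every instance has maximum cut at least $1/2$, so the ratio of the relaxed value to the true value is at most $1.4$ for these instances. All other instances have relaxed value at most $1$ and maximum cut above $0.51$, so their ratio is at most $1/0.51<1.97$. ∎

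## References

[1] M. A. Lodhi and W. U. Bajwa, "Learning product graphs underlying smooth graph signals," arXiv:2002.11277, 2020.

[2] X. Dong, D. Thanou, P. Frossard, and P. Vandergheynst, "Learning Laplacian matrix in smooth graph signal representations," *IEEE Trans. Signal Process.*, 2016.

[3] V. Kalofolias, "How to learn a graph from smooth signals," *AISTATS*, 2016.

[4] H. E. Egilmez, E. Pavez, and A. Ortega, "Graph learning from data under Laplacian and structural constraints," *IEEE J. Sel. Topics Signal Process.*, 2017.

[5] J. Ying, J. V. de M. Cardoso, and D. P. Palomar, "Nonconvex sparse graph learning under Laplacian constrained graphical model," *NeurIPS*, 2020.

[6] C. Shi and G. Mishne, "Learning Cartesian product graphs with Laplacian constraints," arXiv:2402.08105, 2024; "Learning Kronecker-structured graphs from smooth signals," arXiv:2505.09822, 2025.

[7] J. G. Hoskins, C. Musco, C. Musco, and C. E. Tsourakakis, "Learning networks from random walk-based node similarities," arXiv:1801.07386, 2018.

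[8] T. Cai, W. Liu, and X. Luo, "A constrained $\ell_1$ minimization approach to sparse precision matrix estimation," *J. Amer. Statist. Assoc.*, 2011.

[9] J. Kelner, F. Koehler, R. Meka, and A. Moitra, "Learning some popular Gaussian graphical models without condition number bounds," *NeurIPS*, 2020.

[10] R. K. Martin, "Using separation algorithms to generate mixed integer model reformulations," *Oper. Res. Lett.*, 1991.

[11] G. Sagnol and R. Harman, "Computing exact D-optimal designs by mixed integer second-order cone programming," *Ann. Statist.*, 2015.

[12] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.*, 2001.

[13] P.-L. Loh and M. J. Wainwright, "Support recovery without incoherence: A case for nonconvex regularization," *Ann. Statist.*, 2017.

[14] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Comput.*, 2011.

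[15] A. Charnes and W. W. Cooper, "Programming with linear fractional functionals," *Naval Res. Logist. Quart.*, 1962; E. Balas, "Disjunctive programming: Properties of the convex hull of feasible points," *Discrete Appl. Math.*, 1998.

[16] P. K. Kothari, R. Meka, and P. Raghavendra, "Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs," *STOC*, 2017; arXiv:1610.02704.

[17] C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. Syst. Sci.*, 1991.

[18] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge Univ. Press, 2016.

[19] D. Achlioptas, "Database-friendly random projections: Johnson–Lindenstrauss with binary coins," *J. Comput. Syst. Sci.*, 2003.

[20] B. Bollobás, "A probabilistic proof of an asymptotic formula for the number of labelled regular graphs," *European J. Combin.*, 1980.

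[21] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, 2008.

[22] M. X. Goemans and D. P. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming," *J. ACM*, 1995.
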